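\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Polynomial-time computation of heavy tails in stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) on a least-squares loss can turn a finite data set into heavy-tailed iterates. Their tail-index $\eta$ is determined by an infinite product of random matrices, and is usually evaluated only for special data distributions or after replacing SGD by a diffusion. We show that the tail-index of SGD itself can be computed to any accuracy, for an arbitrary data matrix. In dimension $d$, our randomized algorithm costs $(9d)^{\eta/2}$ times a polynomial in the problem size, the relaxation time of SGD and the inverse accuracy. It therefore runs in polynomial time whenever $\eta$ is bounded. The method also estimates tail probabilities with small relative error, covers momentum, and gives a fully polynomial randomized approximation scheme for the $p$-radius of any finite set of matrices, for every fixed $p>0$. Conversely, we prove that computing the tail-index of SGD is NP-hard when $\eta$ is allowed to be large, even if all singular values of the data coincide.
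\end{abstract}

\section{Introduction}
Most models in machine learning are fitted by stochastic gradient descent (SGD), and at a constant learning rate the result of the fit remains random. Its distribution can have power-law tails even for bounded data, because each mini-batch multiplies the current error by a random matrix \citep{GSZ,HM}. The exponent of the power law, called the \emph{tail-index}, has been related to the escape from local minima and to generalization \citep{SSG,HM}. One would therefore like to determine it from the data and the optimization parameters. For least squares, \citet{GSZ} and \citet{DM} identify it as the zero of a growth rate of random matrix products, and they make this rate explicit for rotation-invariant data. \citet{JK} set the more demanding goal of quantitative upper and lower bounds for an \emph{arbitrary, given data matrix}. They reach it for homogenized SGD, a diffusion approximation, through a comparison with Pearson diffusions.

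For SGD itself there is reason for pessimism. The growth rate in question interpolates between the Lyapunov exponent and the joint spectral radius. For general matrices, the first cannot be approximated by any algorithm and the second is NP-hard to approximate \citep{TB}. We show that the goal can nevertheless be reached in the regime of interest, where the tails are heavy.

\subsection{Our contribution}
We prove the following results, none of which uses a diffusion approximation or a distributional assumption on the data.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:main}, is an algorithm that encloses the tail-index $\eta$ of SGD in an interval of any prescribed length. Its cost is $(9d)^{\eta/2}$ times a polynomial of fixed degree. To our knowledge, no earlier method is polynomial in both the dimension and the inverse accuracy, even for $\eta<4$.
\item We show that $k$ steps of SGD determine the asymptotic growth of the $p$-th moment up to a factor $d^{p+1}$, for all $k$ and all data (Theorem~\ref{thm:horizon}). The proof uses time reversal.
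\item We construct a polynomial-size population of weighted SGD runs that estimates moments and truncated moments with small relative error, however rare the trajectories that dominate them (Theorem~\ref{thm:sampler}). A power-law tail probability at level $R$ is obtained at a cost polynomial in $\log R$ (Corollary~\ref{cor:tail}).
\item The computation of the tail-index extends to momentum and to general linear recursions. It also yields a fully polynomial randomized approximation scheme for the $p$-radius of arbitrary matrices (Corollary~\ref{cor:general}).
\item A super-polynomial dependence on $\eta$ is unavoidable under standard complexity assumptions. For large batches near the stability threshold, we show that the tail-index on whitened data is governed by the largest directional kurtosis (Theorem~\ref{thm:kurtosis}), which is NP-hard to compute. For general linear recursions, the exponent of $d$ has to grow linearly in $\eta$ (Theorem~\ref{thm:hard}).
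\end{itemize}

\section{Background}
\subsection{Stochastic gradient descent as a linear recursion}
Let $A\in\R^{n\times d}$, $n\ge2$, be a data matrix with rows $a_i^\top$, and let $b\in\R^n$ be a label vector. As in \citet{JK}, the loss on the $i$-th data point is $\frac12(a_i\cdot x-b_i)^2+\frac\delta2|x|^2$ with $\delta\ge0$. Each batch $\Omega_k$ consists of $B$ indices drawn independently and uniformly from $\{1,\dots,n\}$. With learning rate $\gamma>0$, the iterates satisfy
\begin{equation}\tag{SGD}\label{sgd}
x_k=M_kx_{k-1}+q_k,\qquad
M_k=(1-\gamma\delta)I-\frac\gamma B\sum_{i\in\Omega_k}a_ia_i^\top,\qquad
q_k=\frac\gamma B\sum_{i\in\Omega_k}b_ia_i .
\end{equation}
More generally, we call $x_k=M_kx_{k-1}+q_k$ a \emph{linear recursion} if the pairs $(M_k,q_k)$ are i.i.d.\ and take finitely many values. SGD with heavy-ball or Nesterov momentum is a linear recursion for $(x_k,x_{k-1})\in\R^{2d}$. What distinguishes plain SGD is that its matrices are symmetric.

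Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm, and $\Pi_k=M_k\cdots M_1$ with $\Pi_0=I$.

\subsection{The asymptotic tail-index}
We use the moment definition of \citet{JK}, required for every starting point.

\begin{definition}
The \emph{asymptotic tail-index} of a linear recursion is
\[
\eta:=\sup\Big\{p\ge0:\ \limsup_{k\to\infty}\E|x_k|^p<\infty\ \text{ for all }x_0\in\R^d\Big\}.
\]
\end{definition}

The sequence $\E\|\Pi_k\|^p$ is submultiplicative, so for $p>0$ we may define the \emph{moment Lyapunov exponent}
\begin{equation}\label{eq:Lambda}
\Lambda(p):=\lim_{k\to\infty}\frac1k\log\E\|\Pi_k\|^p=\inf_{k\ge1}\frac1k\log\E\|\Pi_k\|^p .
\end{equation}
The difference of two runs on the same batches is $\Pi_k$ applied to the difference of their starting points. Our only assumption is that some moment of this difference contracts.

\begin{assumption}\label{ass}
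A number $g\in(0,1]$ is given such that $\Lambda(p_0)\le-g$ for some $p_0>0$.
\end{assumption}

We call $1/g$ the \emph{relaxation time}. The value of $p_0$ need not be known and may be smaller than one. For example, if $\E[M_1^\top M_1]\preceq(1-g)I$, then the assumption holds with $p_0=2$. The following standard facts are proved in Supplement~\ref{sm:lemmas}.

\begin{lemma}\label{lem:root}
Under Assumption~\ref{ass} we have $\eta=\sup\{p:\Lambda(p)<0\}$ and $\Lambda<0$ on $(0,\eta)$. The stationary law exists and has finite moments of all orders below $\eta$. If $\eta<\infty$, then $\Lambda(\eta)=0$ and
\begin{equation}\label{eq:slope}
\Lambda(p)\ge g\,\frac{p-\eta}{\eta}\qquad\text{for all }p\ge\eta .
\end{equation}
For \eqref{sgd}, $\eta$ is finite if and only if $\gamma(\delta+\max_i|a_i|^2)>2$.
\end{lemma}

Under additional irreducibility and non-degeneracy conditions, a vector $x_\infty$ with the stationary law satisfies
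\begin{equation}\label{eq:kesten}
\PP(|x_\infty|>R)\sim C_\infty R^{-\eta}\quad\text{as }R\to\infty,\qquad C_\infty>0;
\end{equation}
see \citet{Kesten}, \citet{GL} and, for SGD, \citet{DM}. We use \eqref{eq:kesten} only in Corollary~\ref{cor:tail}, where it is a hypothesis.

\subsection{Evaluating the tail-index}
Let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $A$. For homogenized SGD, \citet{JK} bound the tail-index from above by
\begin{equation}\label{eq:JK}
\eta^*=1+\frac{2nB(\lambda_1^2+n\delta)}{\gamma\lambda_1^4}
\end{equation}
and, under a restriction on $\gamma$, from below by $\eta^*-\sum_{i\ge2}\lambda_i^2/\lambda_1^2$. These bounds do not carry over to \eqref{sgd}, as the last statement of Lemma~\ref{lem:root} already shows.

There are three direct approaches to \eqref{sgd}. If $p$ is an even integer, then $e^{\Lambda(p)}$ is the spectral radius of $\E M_1^{\otimes p}$ \citep{Protasov}. This locates $\eta$ between consecutive even integers, but it does not decide, for instance, whether the mean is finite. One can discretize a transfer operator on the unit sphere, at a cost exponential in $d$. Finally, one can simulate $\|\Pi_k\|^p$, but the relative second moment of this estimator grows at the exponential rate $\Lambda(2p)-2\Lambda(p)$.

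We measure cost in arithmetic operations, comparisons and random draws, and write $\poly$ for a polynomial with absolute degree and coefficients. Our algorithms use only rational operations until they evaluate powers and logarithms of their final output. On rational input, all intermediate numbers have polynomial length, so the bit complexity is larger only by a polynomial factor.

\section{Theoretical results}
\subsection{Comparison to a finite number of steps}

\begin{theorem}\label{thm:horizon}
For \eqref{sgd} with arbitrary data and parameters, all $p>0$ and all $k\ge1$,
\begin{equation}\label{eq:horizon}
e^{k\Lambda(p)}\le\E\|\Pi_k\|^p\le d^{\,p+1}e^{k\Lambda(p)} .
\end{equation}
In particular, under Assumption~\ref{ass}, $\E\|\Pi_k\|^p<1$ implies $\eta>p$, and $\E\|\Pi_k\|^p>d^{\,p+1}$ implies $\eta<p$.
\end{theorem}

An upper bound with some constant in place of $d^{p+1}$ is known for strongly irreducible and proximal matrices \citep{GL,DM}. That constant depends on the data and is not explicit. We first obtain an explicit constant in a basis adapted to the recursion, for which symmetry is not needed.

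\begin{lemma}\label{lem:basis}
For every linear recursion, every $p>0$ and every $r>e^{\Lambda(p)}$, there is an invertible matrix $S$ such that
\[
\E\|S\Pi_kS^{-1}\|^p\le d^{\,p+1}r^k\qquad\text{for all }k\ge0 .
\]
\end{lemma}

The proof is given in Supplement~\ref{sm:lemmas}. It gives no control of the condition number of $S$, but time reversal allows us to remove $S$ without loss.

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
The lower bound is contained in \eqref{eq:Lambda}. For the upper bound, take $r$ and $S$ as in Lemma~\ref{lem:basis}. Then
\[
\|\Pi_k\|^2=\tr\big(S\Pi_kS^{-1}\,S\Pi_k^\top S^{-1}\big)\le\|S\Pi_kS^{-1}\|\,\|S\Pi_k^\top S^{-1}\| .
\]
The matrices $M_j$ are symmetric and i.i.d., so $\Pi_k^\top=M_1\cdots M_k$ has the same law as $\Pi_k$. Raising the inequality to the power $p/2$ and applying Cauchy--Schwarz gives
\[
\E\|\Pi_k\|^p\le\E\|S\Pi_kS^{-1}\|^p\le d^{\,p+1}r^k .
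\]
Let $r\downarrow e^{\Lambda(p)}$. The last assertion follows from Lemma~\ref{lem:root}.
\end{proof}

\subsection{Sampling heavy-tailed iterates}
The expectation in \eqref{eq:horizon} is an average over $n^{kB}$ sequences of indices. To evaluate it, consider a process in $\R^D$ of the form
\begin{equation}\label{eq:Y}
Y_0=y_0,\qquad Y_t=F_{t,I_t}Y_{t-1},\qquad t=1,\dots,T,
\end{equation}
where the $F_{t,i}$ are given matrices and the $I_t$ are independent and uniform on $\{1,\dots,n\}$.

The first $k$ steps of \eqref{sgd} have this form with $T=kB$ and $D=2d+1$. The state is $(x,x',z)$, initially $(x_0,x_0,1)$. Drawing the index $i$ replaces $x'$ by
\[
x'-\frac\gamma B\big((a_i\cdot x-b_iz)a_i+\delta x\big),
\]
and after every $B$-th draw $x'$ is copied to $x$. If we start from $(e_j,e_j,0)$ instead, the first component of $Y_T$ is $\Pi_ke_j$.

Fix an integer $K$ and put $H=\lceil T\log_2n\rceil$. A \emph{particle} has a position $y\in\R^D$ and a level $h\in\{0,\dots,H\}$. At time $t$ its weight is $2^hn^{-t}$. The sampler starts with one particle at $y_0$ on level $0$, and performs the following steps for $t=1,\dots,T$.
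\begin{enumerate}
\item \emph{Branching.} Replace each particle $y$ by the $n$ particles $F_{t,1}y,\dots,F_{t,n}y$ on the same level.
\item \emph{Thinning.} For $h=0,1,\dots,H-1$ in this order, perform one \emph{round}. Assign the particles now on level $h$ independently and uniformly to $K$ bins. In each bin, select a spanner as in Lemma~\ref{lem:spanner} and leave it unchanged. Every other particle in the bin is, by an independent fair coin, either deleted or moved to level $h+1$.
\end{enumerate}
For a function $f$, let $\hat\mu(f)$ be the weighted sum of $f$ over the final particles.

\begin{lemma}\label{lem:spanner}
From any $N$ vectors in $\R^D$ one can select, in $O(ND^3\log(2D))$ operations, a subfamily $\mathcal S$ of at most $3D$ vectors, called a \emph{spanner}, such that each of the $N$ vectors $y$ satisfies
\begin{equation}\label{eq:spanner}
yy^\top\preceq\sum_{s\in\mathcal S}ss^\top .
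\end{equation}
\end{lemma}

These are the volumetric spanners of \citet{HK}. Supplement~\ref{sm:lemmas} recalls their construction by local search, due to \citet{BMV}.

We call $V:\R^D\to[0,\infty)$ a \emph{gauge of degree $p$} if $V(y)=\phi(|Py|)$ for a matrix $P$ and a nondecreasing function $\phi$ with $\phi(0)=0$ and $\phi(ut)\ge u^p\phi(t)$ for all $u\in[0,1]$, $t\ge0$. The two examples we need are $\phi(t)=t^p$ and $\phi(t)=\min(1,t/R)^p$.

\begin{theorem}\label{thm:sampler}
Let $p>0$, $\eps\in(0,1]$, $c_p=(3D)^{\max(p/2-1,\,0)}$ and $K=\lceil2c_pTH/\eps^2\rceil$. Then $\E\hat\mu(f)=\E f(Y_T)$ for every $f$. If $|f|\le V$ for a gauge $V$ of degree $p$, then
\begin{equation}\label{eq:variance}
\Var\hat\mu(f)\le\eps^2\big(\E V(Y_T)\big)^2 .
\end{equation}
The expected number of operations is $O\big(c_p\,\eps^{-2}\,n\,(TH)^2D^4\log(2D)\big)$.
\end{theorem}

Neither bound depends on the matrices $F_{t,i}$. The reason is that \eqref{eq:spanner} is preserved by every linear map. Thus a spanner dominates the other particles in its bin along every possible continuation of the process.

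\begin{proof}
Put $f_t(y)=\E f(F_{T,I_T}\cdots F_{t+1,I_{t+1}}y)$ and define $V_t$ in the same way, so that $|f_t|\le V_t$. We claim that \eqref{eq:spanner} implies
\begin{equation}\label{eq:dominate}
V_t(y)\le c_p\sum_{s\in\mathcal S}V_t(s).
\end{equation}
Since $V_t$ is an average of gauges of degree $p$, it suffices to consider one gauge $\phi(|Py|)$. Let $\ell^2=\sum_s|Ps|^2$. Then $|Py|\le\ell$ by \eqref{eq:spanner}, and we may assume $\ell>0$. The numbers $(|Ps|/\ell)^2$ sum to one, and there are at most $3D$ of them. Hence
\[
\sum_s\phi(|Ps|)\ge\phi(\ell)\sum_s\big(|Ps|/\ell\big)^p\ge\frac{\phi(\ell)}{c_p}\ge\frac{\phi(|Py|)}{c_p},
\]
which proves the claim.

Let $\Phi_m$ and $\Psi_m$ be the weighted sums of $f_t$ and $V_t$ over all particles after $m$ rounds in total, where $t$ is the current time. Branching does not change these sums, because $f_{t-1}(y)=\frac1n\sum_if_t(F_{t,i}y)$. In a round on a level of weight $w$, each particle $y$ outside the spanners adds $\pm wf_t(y)$ to $\Phi$, with independent fair signs. Thus $\Phi$ and $\Psi$ are martingales, with $\Phi_0=\E f(Y_T)$ and $\Phi_{TH}=\hat\mu(f)$. This proves unbiasedness, for which the bound $|f|\le V$ was not needed.

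If $y$ is outside the spanner of its bin, then \eqref{eq:dominate} gives
\[
f_t(y)^2\le c_p\,V_t(y)\sum_{y'}V_t(y'),
\]
where $y'$ runs over the \emph{other} particles in that bin. Two distinct particles of the same level share a bin with probability $1/K$. Given the population before round $m+1$, the conditional variance of $\Phi_{m+1}$ is therefore at most
\[
\frac{c_p}K\,w^2\sum_{y\ne y'}V_t(y)V_t(y')\le\frac{c_p}K\,\Psi_m^2 ,
\]
where the sum is over ordered pairs of distinct particles on the level being processed. The case $f=V$ yields $\E\Psi_m^2\le(1+c_p/K)^m\Psi_0^2$. Summing over all rounds, we obtain
\[
\Var\hat\mu(f)\le\big((1+c_p/K)^{TH}-1\big)\Psi_0^2\le(e^{\eps^2/2}-1)\Psi_0^2\le\eps^2\Psi_0^2 .
\]

It remains to bound the cost. After thinning, each level below $H$ holds at most $3DK$ particles. Particles on level $H$ have weight at least one, and the total weight has mean one, so their expected number is at most one. The next branching therefore creates at most $n(3DKH+1)$ particles in expectation. A particle in one round enters the following round with probability at most $1/2$, so on average it takes part in at most two rounds of that time step. Each participation costs $O(D^3\log(2D))$ by Lemma~\ref{lem:spanner}. Summing over the $T$ time steps gives the stated bound.
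\end{proof}

\subsection{Upper and lower bounds for the asymptotic tail-index}
Lemma~\ref{lem:root} decides whether $\eta$ is finite. If it is, the two preceding theorems combine to give our main result.

\begin{theorem}\label{thm:main}
Consider \eqref{sgd} under Assumption~\ref{ass}, with $\eta<\infty$. There is a randomized algorithm which takes $A,\gamma,\delta,B,g$ and $\eps,\beta\in(0,1]$ as input and, with probability at least $1-\beta$, returns a number $\hat\eta$ with
\[
\hat\eta-\eps<\eta<\hat\eta
\]
after at most
\[
(9d)^{\eta/2}\cdot\poly\big(n,d,B,\eta,1/g,1/\eps,\log(1/\beta)\big)
\]
operations.
\end{theorem}

\begin{proof}
We first estimate $\Lambda(p)$ for a given $p$ with a given additive error $\tau$. Put $Z_k(p)=\sum_{j=1}^d\E|\Pi_ke_j|^p$. Then
\begin{equation}\label{eq:Z}
d^{-p/2}\,\E\|\Pi_k\|^p\le Z_k(p)\le d\,\E\|\Pi_k\|^p,
\end{equation}
and Theorem~\ref{thm:horizon} gives $|\log Z_k(p)-k\Lambda(p)|\le(p+2)\log d$. Choose $k=\lceil((p+2)\log d+1)/\tau\rceil$. Estimate each summand of $Z_k(p)$ by Theorem~\ref{thm:sampler} with accuracy $1/8$, and let $\hat Z$ be the sum of the estimates. By Chebyshev's inequality, $|\hat Z/Z_k(p)-1|\le1/2$ with probability at least $15/16$. In that case
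\[
\big|k^{-1}\log\hat Z-\Lambda(p)\big|\le\tau .
\]
We abort the computation if it exceeds $16$ times the bound on its expected cost, so that it fails with probability at most $1/8$ in total. The median of $O(\log(1/\beta'))$ repetitions fails with probability at most $\beta'\le1/2$. Since $3D\le9d$, the cost is $(9d)^{p/2}\poly(n,d,B,p,1/\tau,\log(1/\beta'))$.

For $j=1,2,\dots$, compute such an estimate $\hat\Lambda_j$ with
\[
p_j=\frac{j\eps}2,\qquad\tau_j=\frac{g\eps}{5p_j},\qquad\beta'_j=\frac\beta{2j^2}.
\]
Return $\hat\eta=p_j$ for the first $j$ with $\hat\Lambda_j>\tau_j$. With probability at least $1-\beta$, all estimates are accurate. Suppose this is the case. If $p_j\le\eta$, then $\Lambda(p_j)\le0$ and the algorithm continues. If $p_j\ge\eta+\eps/2$, then \eqref{eq:slope} gives $\Lambda(p_j)\ge g\eps/(2p_j)>2\tau_j$ and the algorithm stops. Hence $\eta<\hat\eta<\eta+\eps$. At most $2\eta/\eps+2$ estimates are computed, all with $p_j\le\eta+1$, which gives the bound on the cost.
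\end{proof}

The same sampler gives the size of the tail as well as its exponent. By comparison, plain simulation needs of the order of $R^\eta$ independent samples to observe the event $|x_\infty|>R$ once.

\begin{corollary}\label{cor:tail}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:kesten} holds, and let $p\in[\eta+1,\eta+2]$ and $\eps\in(0,1]$ be given. There is an estimator $\hat P_R$ of expected cost $(9d)^{\eta/2}\poly(n,d,B,\eta,1/g,1/\eps,\log R)$ such that
\[
\limsup_{R\to\infty}\ \E\bigg[\Big(\frac{\hat P_R}{\PP(|x_\infty|>R)}-1\Big)^2\bigg]\le\eps^2 .
\]
\end{corollary}

\begin{proof}
Let $x_0=0$ and $k=\lceil2p\,g^{-1}\log R\rceil$. Let $x_k'$ be a stationary run on the same batches. Since $p_0<\eta$, Markov's inequality and Theorem~\ref{thm:horizon} give
\[
\PP(|x_k-x_k'|>1)\le d^{\,p_0+1}e^{-gk}\,\E|x_\infty|^{p_0}=O(R^{-2p}).
\]
Together with \eqref{eq:kesten}, this shows $\PP(|x_k|>R)\sim C_\infty R^{-\eta}$. For $V(x)=\min(1,|x|/R)^p$ it also shows
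\[
\E V(x_k)\le\frac p{R^p}\int_0^Rt^{p-1}\,\PP(|x_\infty|+1>t)\,dt+O(R^{-2p})\sim\frac p{p-\eta}\,C_\infty R^{-\eta}.
\]
As $p/(p-\eta)\le p$, it suffices to apply Theorem~\ref{thm:sampler} to $f=\mathbf 1\{|x|>R\}\le V$ with accuracy $\eps/p$.
\end{proof}

\subsection{Momentum and general linear recursions}
Symmetry was used only in Theorem~\ref{thm:horizon}. Without it, a factor that grows with $k$ is unavoidable, as a single Jordan block shows. In Supplement~\ref{sm:general} we prove that a polynomial factor is enough, uniformly in the matrices.

\begin{theorem}\label{thm:general}
Consider a linear recursion in $\R^d$ with $\|M_1\|\le L$. If $p>0$ and $\rho\in(0,L]$ satisfy $e^{\Lambda(p)}\le\rho^p$, then
\[
\E\|\Pi_k\|^p\le\big(6d^4kL/\rho\big)^{2d\max(1,p)}\rho^{\,pk}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

When $M_1$ is uniform on a list of $n$ matrices, the number $\rho_p=e^{\Lambda(p)/p}$ is called the \emph{$p$-radius} of the list.

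\begin{corollary}\label{cor:general}
\leavevmode
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:main} holds for SGD with heavy-ball or Nesterov momentum, and for every linear recursion in which $M_1$ is uniform on a given list of $n$ matrices. The factor $(9d)^{\eta/2}$ is replaced by $(Cd)^{\eta/2}$ with an absolute constant $C$, and the polynomial also depends on $\log L$, where $L\ge1$ is a bound on $\|M_1\|$.
\item[(ii)] For every fixed $p>0$, the $p$-radius of a list of rational matrices can be approximated within a factor $1+\eps$, with probability at least $3/4$, in time polynomial in the input length and $1/\eps$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) These recursions have the form \eqref{eq:Y} with $D=O(d)$. We let $d$ denote the dimension of the recursion, which momentum doubles. Write $\Lambda_+=\max(\Lambda,0)$. Theorem~\ref{thm:general} with $\rho=e^{\Lambda_+(p)/p}\in[1,L]$ and \eqref{eq:Z} give
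\[
k\Lambda(p)-\tfrac p2\log d\le\log Z_k(p)\le k\Lambda_+(p)+\log d+2d\max(1,p)\log(6d^4kL).
\]
For some $k=\poly(d,p,\log L,1/\tau)$, we thus obtain an estimate in $[\Lambda(p)-\tau,\Lambda_+(p)+\tau]$. The stopping rule in the proof of Theorem~\ref{thm:main} requires no more.

(ii) After scaling, the matrices are integral. Then $ne^{\Lambda(2)}$ is the spectral radius of the integer matrix $n\,\E[M_1\otimes M_1]$. If this matrix is nilpotent, then all long products vanish and $\rho_p=0$. Otherwise its spectral radius is at least one, so $\Lambda(2)\ge-\log n$. Moreover, $\Lambda(p)\ge\frac p2\Lambda(2)$ for $p\ge2$, and $\Lambda(p)\ge\Lambda(2)-(2-p)\log L$ for $p\le2$. Hence $\log(L/\rho_p)$ is polynomially bounded in the input length. By Theorem~\ref{thm:general} with $\rho=\rho_p$, a polynomial $k$ makes $k^{-1}\log Z_k(p)$ sufficiently close to $\Lambda(p)$, and we estimate $Z_k(p)$ as before.
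\end{proof}

\subsection{Hardness for large tail-indices}
To see why the cost has to grow with $\eta$, we evaluate the tail-index on a family of large-batch problems. Suppose that all singular values of $A$ equal $\lambda>0$, and let
\[
\kappa:=\max_{|u|=1}\frac{\frac1n\sum_i(a_i\cdot u)^4}{\big(\frac1n\sum_i(a_i\cdot u)^2\big)^2}=\frac n{\lambda^4}\,\|A\|_{2\to4}^4
\]
be the largest directional kurtosis of the data. Here $\|A\|_{2\to4}$ is the operator norm from $\ell_2$ to $\ell_4$.

\begin{theorem}\label{thm:kurtosis}
Let $d\ge2$, $A^\top A=\lambda^2I$, $\delta=0$ and $\eps\in(0,\frac12]$. Suppose that $\gamma\lambda^2/n=2-\theta$ with $0<\theta\le\eps/(32n^2)$, and that $B\ge4n/\theta^2$. Then \eqref{sgd} satisfies Assumption~\ref{ass} with $g=\eps/5$, and
\[
(1-\eps)\,\frac{\theta B}{2(\kappa-1)}\le\eta\le(1+\eps)\,\frac{\theta B}{2(\kappa-1)} .
\]
\end{theorem}

The proof is in Supplement~\ref{sm:kurtosis}. We combine this theorem with two results of \citet{Barak} on matrices with at most $m$ rows and columns. First, for some constant $c$, it is NP-hard to approximate the $2\to4$ norm within a factor $1+m^{-c}$. Second, under the exponential time hypothesis (ETH), no polynomial-time algorithm approximates it within any constant factor. We take ETH in its randomized form: for some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. The reductions in Supplement~\ref{sm:hard} then give the following result.

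\begin{theorem}\label{thm:hard}
In (i) and (ii), consider \eqref{sgd} with $\delta=0$ on integer data whose singular values all coincide. Call a randomized algorithm \emph{efficient} if its running time is polynomial in the input length, $B$, $1/g$ and $\eta$.
\begin{enumerate}
\item[(i)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm computes $\eta$ with additive error $1$.
\item[(ii)] Under ETH, no efficient algorithm approximates $\eta$ within any constant factor.
\item[(iii)] Under ETH, there is $c>0$ such that, for every sufficiently large fixed $p$, no algorithm distinguishes $\eta\le p$ from $\eta=\infty$ for general linear recursions in time $O(d^{\,cp})$. This holds already for lists of three rational matrices and $g=1/3$.
\end{enumerate}
\end{theorem}

\subsection{Discussion of theoretical results}
Like the bounds of \citet{JK}, our results are conditional on the data matrix. They differ in that they apply to the discrete algorithm, can be made arbitrarily tight, and include the range of infinite variance or infinite mean. In exchange, they come from an algorithm and not from a closed formula. Theorem~\ref{thm:hard} shows that no formula which can be evaluated in polynomial time does the same for all data.

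For formulas in the singular values, such as \eqref{eq:JK}, this conclusion needs no complexity assumption. Let $d=2$ and let $n$ be even. A data set with $n/2$ rows $\sqrt2e_1$ and $n/2$ rows $\sqrt2e_2$ has $\kappa=2$. A data set with one row $\sqrt ne_1$ and $n-1$ rows $\sqrt{n/(n-1)}\,e_2$ has the same singular values and $\kappa=n$. Under the conditions of Theorem~\ref{thm:kurtosis}, their tail-indices differ by a factor close to $n-1$. Homogenized SGD does not see this fourth-moment information, since it replaces the noise covariance by a multiple of the Hessian.

The closest algorithmic work concerns the $p$-radius. \citet{JP} show that its approximation becomes hard as $p$ grows, and give convergent approximations. \citet{Morris16} gives explicit two-sided bounds in terms of finite products, and \citet{Morris22} gives a rapidly convergent method for positive and dominated matrices. To our knowledge, none of these methods is polynomial in both $d$ and $1/\eps$ for arbitrary matrices. The resampled Monte Carlo method of \citet{Vanneste} weights particles by their norms and comes without such a guarantee. Uniform growth bounds of the type in Theorem~\ref{thm:general} are discussed for the joint spectral radius by \citet{EW}.

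The sampler is assembled from known devices. Branching with random deletion is the classical combination of splitting and Russian roulette. Keeping the potentially dominant vectors, found in random bins, and subsampling the others is taken from data reduction for robust regression \citep{CWW,MMWY}. Compressing a distribution after each step of a dynamic program is used in approximate counting and in the computation of total variation distances \citep{SVV,FLL}. What we add is the variance bound \eqref{eq:variance} for arbitrary matrix products, together with Theorems~\ref{thm:horizon} and~\ref{thm:general}, which show that a polynomial number of steps suffices.

\section{Conclusion}
For least squares with a bounded tail-index, the tail-index of SGD can be computed from the data in time polynomial in the problem size and the relaxation time. Two facts make this possible: finitely many steps determine the growth of moments up to an explicit factor, and a small population of weighted runs reproduces these moments. When the tail-index is large, the problem is NP-hard.

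Our results are theoretical. We have not optimized the polynomial factors and report no experiments. The threshold beyond which Corollary~\ref{cor:tail} is accurate depends on the data. Finally, we have shown that a cost of $d^{\Omega(\eta)}$ is necessary for general linear recursions, but not for plain SGD. It remains open whether the rank-one structure of SGD allows a cost of the form $C(\eta)$ times a polynomial of fixed degree.

\newpage
\appendix
\section{Supplementary material}
For fixed $p>0$, put $\sigma=\min(1,p)$. For a random matrix or vector $X$, write
\[
\mathcal N(X)=\big(\E\|X\|^p\big)^{\sigma/p}.
\]
This functional is subadditive, is submultiplicative on independent factors, and satisfies $\mathcal N(tX)=|t|^\sigma\mathcal N(X)$.

\subsection{Proofs of the auxiliary lemmas}\label{sm:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
By H\"older's inequality, $\Lambda$ is convex and $\Lambda(p)/p$ is nondecreasing. If $\|M_1\|\le L$, then also $\Lambda(p+s)\le\Lambda(p)+s\log L$ for $s\ge0$. Thus $\Lambda$ is either identically $-\infty$ or finite and continuous on $(0,\infty)$.

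Put $\eta'=\sup\{p:\Lambda(p)<0\}$. Then $\eta'>p_0$ and $\Lambda<0$ on $(0,\eta')$. If $\eta'<\infty$, then $\Lambda(\eta')=0$, and convexity gives
\[
\Lambda(p)\ge g\,\frac{p-\eta'}{\eta'-p_0}\ge g\,\frac{p-\eta'}{\eta'}\qquad\text{for }p\ge\eta'.
\]
For $p<\eta'$, the sequence $\mathcal N(\Pi_k)$ decays geometrically. Hence
\[
x_k=\Pi_kx_0+\sum_{j=1}^kM_k\cdots M_{j+1}q_j
\]
has bounded $p$-th moments. For the same reason the series $\sum_{j\ge1}M_1\cdots M_{j-1}q_j$ converges in $L^p$, and its law is the stationary law. For $p>\eta'$ we have $\E\|\Pi_k\|^p\to\infty$. The columns of $\Pi_k$ are differences of runs started at $e_j$ and at $0$, so one of these runs has unbounded $p$-th moments. Therefore $\eta=\eta'$.

For \eqref{sgd}, all eigenvalues of $M_1$ lie in $[1-\gamma(\delta+\max_i|a_i|^2),\,1]$. If the left endpoint is at least $-1$, then $\Lambda\le0$ everywhere, and \eqref{eq:slope} forces $\eta=\infty$. Otherwise, the batch that repeats a longest row $B$ times has an eigenvalue $-\ell<-1$. This batch has probability $n^{-B}$, so $\Lambda(p)\ge p\log\ell-B\log n$, which is positive for large $p$.
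\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
The series $U(x)=\sum_{j\ge0}r^{-j}\,\E|\Pi_jx|^p$ converges uniformly on bounded sets. The function $U$ is therefore continuous, and
\[
U(x)\ge|x|^p,\qquad U(tx)=|t|^pU(x),\qquad\E U(\Pi_kx)\le r^kU(x).
\]
The set $\{U\le1\}$ is a compact neighbourhood of the origin. Choose $v_1,\dots,v_d$ in this set so that $|\det(v_1,\dots,v_d)|$ is maximal, and let $S$ be the inverse of the matrix with these columns. By Cramer's rule and maximality, all coordinates of $Sx$ lie in $[-1,1]$ when $U(x)\le1$. By homogeneity, $|Sx|_\infty^p\le U(x)$ for all $x$. The columns of $S\Pi_kS^{-1}$ are $S\Pi_kv_j$, so
\[
\E\|S\Pi_kS^{-1}\|^p\le d^{\,p}\,\E\max_j|S\Pi_kv_j|_\infty^p\le d^{\,p}\sum_{j=1}^d\E U(\Pi_kv_j)\le d^{\,p+1}r^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spanner}]
We may assume that $N>3D$ and that the vectors span a space of dimension $m\ge1$, in which we work. Apply Gram--Schmidt, always choosing the vector with the longest residual, and let $\ell_1,\dots,\ell_m$ be the lengths of the chosen residuals. In the resulting orthonormal basis, the $j$-th coordinate of each of the $N$ vectors is at most $\ell_j$ in absolute value.

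For a subfamily $\mathcal S$ of size $3D$, put $G_{\mathcal S}=\sum_{s\in\mathcal S}ss^\top$. Hadamard's inequality gives $\det G_{\mathcal S}\le(3D)^m\prod_j\ell_j^2$. Start with any such $\mathcal S$ that contains the $m$ chosen vectors, so that $\det G_{\mathcal S}\ge\prod_j\ell_j^2$.

If some $y$ violates \eqref{eq:spanner}, then $y\notin\mathcal S$ and $y^\top G_{\mathcal S}^{-1}y>1$. Adding $y$ therefore more than doubles the determinant. Let $G=G_{\mathcal S}+yy^\top$. The numbers $s^\top G^{-1}s$ of the $3D+1$ members sum to $m\le D$, so one of them is below $1/3$. Removing that member multiplies the determinant by more than $2/3$. Each exchange thus gains a factor of at least $4/3$, and the procedure stops after $O(D\log(2D))$ exchanges. The initialization and each exchange cost $O(ND^2)$. Square roots are avoided by leaving the Gram--Schmidt basis unnormalized, since $y^\top G_{\mathcal S}^{-1}y$ does not depend on the basis.
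\end{proof}

\subsection{Non-symmetric matrices}\label{sm:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
After dividing $M_j$ and $L$ by $\rho$, we have $\rho=1$ and $L\ge1$. Multiplying $M_j$ by a number slightly below one, which we let tend to one at the end, we may assume $\Lambda(p)<0$. Lemma~\ref{lem:basis} with $r=1$ then gives a matrix $S$ with
\begin{equation}\label{eq:adapted}
\mathcal N(S\Pi_jS^{-1})\le d^{\,(p+1)\sigma/p}\le d^2\qquad\text{for all }j\ge0 .
\end{equation}
By the singular value decomposition and an orthogonal change of basis, we may take $S=\mathrm{diag}(s_1,\dots,s_d)$ with $s_1\ge\dots\ge s_d>0$. We will reduce the large ratios $s_i/s_{i+1}$ without losing control of products of length at most $k$.

We use the following perturbation bound twice. Let $(X_i,E_i)$ be i.i.d.\ pairs of matrices. Suppose that $\mathcal N(X_j\cdots X_1)\le C$ for $0\le j\le k$ and that $\mathcal N(E_1)\le1/(Ck)$. Then, for $0\le j\le k$,
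\begin{equation}\label{eq:perturb}
\mathcal N\big((X_j+E_j)\cdots(X_1+E_1)\big)\le\sum_{m=0}^j\binom jmC^{m+1}\mathcal N(E_1)^m\le3C .
\end{equation}
Indeed, a term of the expansion with $m$ factors $E_i$ contains $m+1$ possibly empty runs of factors $X_i$, and all these pieces are independent.

Define $\Gamma>1$ by $\Gamma^\sigma=6d^4kL$. Divide $\{1,\dots,d\}$ into blocks by cutting between $i$ and $i+1$ whenever $s_i/s_{i+1}>\Gamma^2$. For $M=M_j$, write
\[
SMS^{-1}=\Delta+E^++E^-
\]
for the decomposition into block diagonal, strictly block upper and strictly block lower parts. The $(i,l)$ entry of $SMS^{-1}$ is $s_iM_{il}/s_l$. Hence $\|E^-\|\le L/\Gamma$, and $\mathcal N(E^-)\le L\Gamma^{-\sigma}\le1/(d^2k)$. By \eqref{eq:adapted} and \eqref{eq:perturb}, products of at most $k$ independent copies of $\Delta+E^+$ have $\mathcal N\le3d^2$. The block diagonal part of such a product is the corresponding product of the $\Delta$'s, which therefore obeys the same bound.

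Let $\tilde S$ be a positive diagonal matrix whose consecutive ratios $\tilde s_i/\tilde s_{i+1}$ equal those of $S$ inside the blocks and equal $\Gamma$ at the cuts. Then $\tilde SM\tilde S^{-1}=\Delta+\tilde E^++\tilde E^-$ with the same $\Delta$. The ratio at every cut has decreased by a factor of at least $\Gamma$, so $\|\tilde E^+\|\le\|SMS^{-1}\|/\Gamma$. The ratio at every cut is still $\Gamma$, so $\|\tilde E^-\|\le L/\Gamma$. Using \eqref{eq:adapted} with $j=1$, we obtain
\[
\mathcal N(\tilde E^++\tilde E^-)\le(d^2+L)\,\Gamma^{-\sigma}\le\frac1{3d^2k}.
\]
A second application of \eqref{eq:perturb} gives $\mathcal N(\tilde S\Pi_k\tilde S^{-1})\le9d^2$. The condition number of $\tilde S$ is at most $\Gamma^{2(d-1)}$, and hence
\[
\mathcal N(\Pi_k)\le9d^2\,\Gamma^{2\sigma(d-1)}\le(6d^4kL)^{2d}.
\]
Raising this to the power $p/\sigma=\max(1,p)$ completes the proof.
\end{proof}

\subsection{Whitened data}\label{sm:kurtosis}

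\begin{proof}[Proof of Theorem~\ref{thm:kurtosis}]
Rescale the data and the learning rate so that $A^\top A=nI$ and $\gamma=2-\theta$. Then $|a_i|^2\le n$, and the average of $|a_i|^2$ is $d$. For a uniformly drawn row $a$, put
\[
v:=\kappa-1=\max_{|u|=1}\Var\big((a\cdot u)^2\big).
\]
Clearly $v\le n$. The average of $(a\cdot u)^4$ over the unit sphere is $3|a|^4/(d(d+2))$, so $\kappa\ge3d/(d+2)$ and $v\ge1/2$. We have
\[
-M_1=(1-\theta)I+(2-\theta)\,\Xi,\qquad\Xi=\frac1B\sum_{i\in\Omega_1}(a_ia_i^\top-I).
\]

\emph{Lower bound.} Let $p=(1-\eps)\theta B/(2v)$, so that $1/\theta\le p\le\theta B$. For a unit vector $x$, the inequality $t\le e^{t-1}$ with $t=|M_1x|^2$ gives
\[
|M_1x|^p\le\exp\Big(-p\theta\big(1-\tfrac\theta2\big)+pc\,x^\top\Xi x+2p\,|\Xi x|^2\Big),\qquad c=(1-\theta)(2-\theta)\le2 .
\]
We bound the expectation by H\"older's inequality with exponents $1/(1-\eps/4)$ and $4/\eps$.

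For the linear term, put $s=pc/(1-\eps/4)$, and note that $sn/B\le\eps/28$. The variable $x^\top\Xi x$ is the average of $B$ independent centered variables, each bounded by $n$ and of variance at most $v$. From $e^t\le1+t+\frac12t^2e^{|t|}$ we get
\[
\big(1-\tfrac\eps4\big)\log\E e^{s\,x^\top\Xi x}\le\big(1-\tfrac\eps4\big)\frac{s^2v}{2B}\,e^{\eps/28}\le p\theta\,\frac{1-\eps}{1-\eps/4}\,e^{\eps/28}\le p\theta\Big(1-\frac{3\eps}4+\frac\eps{14}\Big).
\]
For the quadratic term, $\Xi x$ is the average of $B$ independent centered vectors of norm at most $n$. Hoeffding's inequality in Hilbert space \citep[Theorem~3.5]{Pinelis} states that $\PP(|\Xi x|\ge t)\le2\exp(-Bt^2/(2n^2))$. Integrating gives $\E\exp\big(B|\Xi x|^2/(4n^2)\big)\le3$, and we have $8p/\eps\le B/(4n^2)$. Altogether,
\[
\log\E|M_1x|^p\le p\theta\Big(\frac\theta2-\frac{3\eps}4+\frac\eps{14}\Big)+\frac\eps4\log3\le-\frac\eps2+\frac\eps4\log3\le-\frac\eps5 .
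\]
This holds for every unit vector, so iterating it gives $\Lambda(p)\le-\eps/5$. Thus Assumption~\ref{ass} holds with $g=\eps/5$, and $\eta\ge p$.

\emph{Upper bound.} Let $u$ attain the maximum in the definition of $v$. Put $\xi_i=(a_i\cdot u)^2-1\ge-1$ and $s=\theta/v\le2\theta$. For the $j$-th batch, define
\[
W_j=\prod_{i\in\Omega_j}(1+s\xi_i)>0 .
\]
Then $\E W_1=1$ and $\E[W_1\,u^\top\Xi u]=sv=\theta$. The symmetric matrix $\bar M=\E[W_1M_1]$ therefore satisfies $-u^\top\bar Mu=1+\theta-\theta^2$. By independence, $\bar M^k=\E[W_1\cdots W_k\Pi_k]$. For $p\ge2$ and $p'=p/(p-1)$, H\"older's inequality yields
\[
(1+\theta-\theta^2)^k\le\|\bar M^k\|\le\big(\E W_1^{p'}\big)^{k/p'}\big(\E\|\Pi_k\|^p\big)^{1/p}.
\]
By Taylor's theorem, $(1+t)^{p'}\le1+p't+\frac{p'(p'-1)}{2(1-s)}t^2$ for $t\ge-s$. Since also $\log(1+\theta-\theta^2)\ge\theta(1-2\theta)$, we obtain
\[
\frac{\Lambda(p)}p\ge\theta(1-2\theta)-\frac{\theta^2B}{2v(p-1)(1-2\theta)} .
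\]
Consequently
\[
\eta\le1+\frac{\theta B}{2v(1-2\theta)^2}\le(1+6\theta)\,\frac{\theta B}{2v}\le(1+\eps)\,\frac{\theta B}{2v},
\]
where we used $2v/(\theta B)\le\theta/2$ and $\theta\le1/256$.
\end{proof}

\subsection{Reductions}\label{sm:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{Parts (i) and (ii).} Let $A_0\ne0$ be an $m\times m$ matrix, padded with zeros if necessary so that $m\ge2$, and let $\eps\in(0,\frac12]$ be rational. Scale $A_0$ so that its largest entry has absolute value $m/\eps$, and round all entries to integers. The rounding error has Frobenius norm at most $m/2$, so the $2\to4$ norm changes by a relative amount of at most $\eps/2$. We may thus assume that $A_0$ is integral, with entries of size $O(m/\eps)$.

Let $c$ be the largest absolute row sum of $A_0^\top A_0$. The integer matrix $cI-A_0^\top A_0$ is diagonally dominant. Hence it equals $F^\top F$ for a matrix $F$ with at most $cm$ rows, each of the form $e_i$ or $e_i\pm e_j$ with $i\ne j$. For a unit vector $u$, the entries of $Fu$ have squares at most $2$, so $\sum_l(Fu)_l^4\le2|Fu|^2\le2c$.

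Put $t=\lceil\sqrt{2c/\eps}\,\rceil$, and let $A$ consist of $tA_0$ stacked on $t^2$ copies of $F$. Then $A^\top A=ct^2I$ and
\[
t^4\|A_0\|_{2\to4}^4\le\|A\|_{2\to4}^4\le t^4\|A_0\|_{2\to4}^4+2ct^2\le(1+\eps)\,t^4\|A_0\|_{2\to4}^4 .
\]
Choose $\theta=\eps/(32n^2)$, $B=\lceil4n/\theta^2\rceil$, and $\gamma$ as in Theorem~\ref{thm:kurtosis}. The input length, $B$, $1/g$ and $\eta$ are all polynomial in $m/\eps$.

By Theorem~\ref{thm:kurtosis}, an approximation of $\eta$ within a factor $C\ge1$ gives one of $\kappa-1$ within a factor $C(1+O(\eps))$. It therefore gives such an approximation of $\kappa$, and of $\|A_0\|_{2\to4}^4$. Taking $\eps$ constant proves (ii). Moreover, $\eta\ge1/\theta\ge1/\eps$, so an additive error of $1$ is a relative error of at most $\eps$. Taking $\eps$ to be a sufficiently small inverse polynomial in $m$ proves (i).

\emph{Part (iii).} The subset sum problem asks whether given integers $z_0,\dots,z_m$ admit $\omega\in\{0,1\}^m$ with
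\[
z(\omega):=z_0+\sum_{l=1}^m\omega_lz_l=0 .
\]
By the sparsification lemma \citep{IPZ} and the textbook reduction from 3-SAT, ETH implies that this cannot be decided in time $O(2^{c_0m})$ for some $c_0>0$, even if $\sum_l|z_l|<2^J$ with $J=O(m)$.

Put $\alpha=\lceil2\cdot3^{(m+2)/p}\rceil$, and let $\mathcal P$ be the set of the first $2\alpha J$ primes. Consider the vector space with one basis vector $o$ and basis vectors $[l,\pi,r]$ for $0\le l\le m$, $\pi\in\mathcal P$ and $r\in\mathbb Z/\pi\mathbb Z$. Its dimension is $d\le3^{2m/p}\poly(m)$. For $\omega\in\{0,1\}$, let $M^{(\omega)}$ act by
\begin{align*}
o&\mapsto\sum_{\pi\in\mathcal P}[0,\pi,z_0],\\
[l-1,\pi,r]&\mapsto[l,\pi,r+\omega z_l]\qquad(1\le l\le m),\\
[m,\pi,r]&\mapsto\frac1{2J}\,\mathbf 1\{r=0\}\,o .
\end{align*}
Let $M_1$ be uniform on $\{M^{(0)},M^{(1)},0\}$. Then $\Lambda(s)\le\log\frac23+s\log L$ for a bound $L$ on the norms of these matrices. Taking $s$ small shows that Assumption~\ref{ass} holds with $g=1/3$.

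A product of $m+2$ nonzero matrices from this list, whose $m$ middle factors spell $\omega\in\{0,1\}^m$, maps $o$ to
\[
\frac{\#\{\pi\in\mathcal P:\pi\text{ divides }z(\omega)\}}{2J}\;o .
\]
If there is no solution, then $z(\omega)$ has at most $J$ prime divisors, and the factor is always at most $1/2$. Every basis vector is mapped to a multiple of $o$ within $m+1$ steps, so all products decay exponentially and $\eta=\infty$. If there is a solution, then the factor equals $\alpha$ with probability at least $3^{-(m+2)}$. In that case
\[
(m+2)\Lambda(p)\ge p\log\alpha-(m+2)\log3>0,
\]
so $\eta<p$.

An algorithm that distinguishes the two cases in time $O(d^{\,cp})$ would decide subset sum in time $(3^{2cm}+3^{4m/p})\,m^{O_p(1)}$, where the second term accounts for writing down the matrices. For small $c$ and large $p$, this contradicts ETH.
\end{proof}

\end{document}
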